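\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\VV}{\mathcal V}

\title{Admissibility of diagonal systems with measure-valued state delays:\\
a resolvent condition with an optimal triple logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-time admissibility for the system
$\dot z(t)=Az(t)+\Psi z_t+Bu(t)$ on $l^2$, with a scalar $L^2$ input and a
diagonal generator $A$ with eigenvalues $\lambda_k$. Each mode is assumed stable
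and has its own delay measure on $[0,\tau]$, of total variation at most
$M+\kappa|\re\lambda_k|$ with $\kappa<1$. The resolvent condition is necessary
for admissibility. We prove that it becomes sufficient when the $k$-th mode is
given a weight growing like $\log\log\log(1/\rho_k)$, where $\rho_k$ measures how
close two characteristic roots of that mode come to meeting on the imaginary
axis. No nondecreasing weight of smaller order suffices, even for one point delay
and bounded operators. If $\inf_k\rho_k>0$, and in particular if the fundamental
solutions are uniformly bounded, admissibility is equivalent to the resolvent
condition and to a Carleson measure condition.
\end{abstract}

\section{Introduction}

This article concerns the control system
\begin{equation}\label{eq:system}
\dot z(t)=Az(t)+\Psi z_t+Bu(t)
\end{equation}
on $X=l^2$, where $z_t$ is the history of $z$ over a period $0<\tau<\infty$ and
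$u\in L^2(0,\infty;\CC)$. The system is diagonal, so that its $k$-th component is
\begin{equation}\label{eq:mode}
\dot z_k(t)=\lambda_kz_k(t)+\int_{[0,\tau]}z_k(t-\theta)\,d\eta_k(\theta)+b_ku(t).
\end{equation}
Here $\lambda_k,b_k\in\CC$ and $\eta_k$ is a complex Borel measure. The
characteristic function of this component is
\[
\Delta_k(s):=s-\lambda_k-\hat\eta_k(s),\qquad
\hat\eta_k(s):=\int_{[0,\tau]}e^{-s\theta}\,d\eta_k(\theta).
\]

Without delay, and with $\re\lambda_k<0$, infinite-time admissibility of $B$
means that $\sum_k|b_k|^2\delta_{-\lambda_k}$ is a Carleson measure
\cite{HR,W88}. Equivalently, $\re s\,\|(s-A)^{-1}B\|^2$ is bounded on the right
half-plane. Weiss \cite{W91} conjectured that this resolvent condition
characterises admissibility much more generally, and Jacob and Partington
\cite{JP} proved it for contraction semigroups with scalar input. Conditions of
Carleson type for diagonal Volterra equations are given in \cite{HJPP}.

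Partington and Zawiski \cite{PZ} treated $\dot z(t)=A_1z(t-\tau)+Bu(t)$ with
$A_1$ diagonal. They showed that $B$ is admissible if the eigenvalues of $A_1$
lie in a stability region $\Lambda_\tau$ and an explicit majorant of
\begin{equation}\label{eq:HS}
\sum_k|b_k|^2\int_{\RR}\frac{dy}{|\Delta_k(iy)|^2}
\end{equation}
is finite. Kapica, Partington and Zawiski \cite{KPZ} added an unbounded diagonal
term $Az(t)$, evaluated the integrals exactly, and obtained the finiteness of
\eqref{eq:HS} as a sufficient condition for stable modes. Both papers estimate
the modes one at a time and add the results. Their conditions therefore make the
forcing operator Hilbert--Schmidt, which is much more than admissibility requires.

We estimate all modes together. We assume that each mode is stable and that
$\re\lambda_k\le M$ and $\|\eta_k\|\le M+\kappa|\re\lambda_k|$ with $\kappa<1$.
The delays may thus be multiple, distributed and different in each mode, and
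their coefficients may be unbounded. Let $\rho_k$ be the least distance between a
zero of $\Delta_k$ and the reflection of another zero in the imaginary axis,
with multiplicities counted. Our main result, Theorem~\ref{thm:main}, says that
$B$ is infinite-time admissible whenever
\begin{equation}\label{eq:intro}
\sup_{\re s>0}\ \re s\sum_k\ell(1/\rho_k)\frac{|b_k|^2}{|\Delta_k(s)|^2}<\infty,
\qquad \ell(x):=\log\log\log\big(x+e^{e^e}\big).
\end{equation}
The same condition without the weight is necessary. Theorem~\ref{thm:sharp} shows
that $\ell$ cannot be replaced by a nondecreasing function of smaller order, even
within the class studied in \cite{KPZ}. If $\inf_k\rho_k>0$, the weight is
bounded and \eqref{eq:intro} is necessary and sufficient. This special case
contains all systems of \cite{PZ}, and those of \cite{KPZ} with
$\sup_k\re\lambda_k<1/\tau$.

The difficulty comes from roots that collide near the imaginary axis. They turn
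the point evaluations of Carleson's theorem into divided differences. For first
differences it is known from \cite{DC} that local testing conditions do not imply
boundedness on $H^2$, so this qualitative failure is not new. Here we find the
exact weight that repairs the resolvent test, for divided differences of any fixed
order. We use the square variation of martingales, building on Qian \cite{Q},
Jones and Wang \cite{JW}, and Lewko and Lewko \cite{LL1,LL2}.

Section~\ref{sec:prelim} fixes the setting and states the results we quote. The
theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} contains
examples, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

We write $\CC_+$ and $\CC_-$ for the open right and left half-planes. By the
Paley--Wiener theorem, the Hardy space $H^2(\CC_+)$ consists of the Laplace
transforms $g=\hat u$ of functions $u\in L^2(0,\infty)$. We put $\|g\|=\|u\|$.
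Parseval's formula reads
\begin{equation}\label{eq:parseval}
\int_0^\infty f(t)u(t)\,dt=\frac1{2\pi}\int_\RR\hat f(iy)\,\hat u(-iy)\,dy .
\end{equation}
Let $\PP f$ denote the Poisson extension to $\CC_+$ of $f\in L^2(i\RR)$. Then
$|g|\le\PP|g|$ for $g\in H^2(\CC_+)$. We need Carleson's theorem in the following
form \cite[Chapters I and VI]{G}.

\begin{thm}[Carleson]\label{thm:carleson}
For a positive Borel measure $\mu$ on $\CC_+$, the quantities
\[
\sup_I\frac{\mu\{\xi:\re\xi\le|I|,\ \im\xi\in I\}}{|I|},\qquad
\sup_{s\in\CC_+}\int\frac{\re s}{|s+\xi|^2}\,d\mu(\xi),\qquad
\sup_{\|f\|_{L^2(i\RR)}=1}\int|\PP f|^2\,d\mu
\]
are comparable, with absolute constants. Here $I$ runs over bounded intervals.
\end{thm}

When these quantities are finite, $\mu$ is called a Carleson measure.

The divided difference $g[a_1,\dots,a_d]$ is the sum of the residues of
$g(\xi)/\prod_j(\xi-a_j)$. It is symmetric in the nodes, which may coincide. Its
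modulus is at most the maximum of $|g^{(d-1)}|$ on their convex hull, and
\begin{equation}\label{eq:recursion}
(a_d-a_1)\,g[a_1,\dots,a_d]=g[a_2,\dots,a_d]-g[a_1,\dots,a_{d-1}].
\end{equation}
We often use that $|a-a'|\le|a+\bar a'|$ for $a,a'\in\CC_+$. The function $\ell$
in \eqref{eq:intro} satisfies $\ell\ge1$ and $\ell(2x)\le2\ell(x)$ on $[0,\infty)$.

\subsection{The delay equation setting}

The standing assumptions on \eqref{eq:mode} are as follows.
\begin{itemize}
\item[(H1)] There are $M>0$ and $0\le\kappa<1$ such that $\re\lambda_k\le M$ and
$\|\eta_k\|\le M+\kappa|\re\lambda_k|$ for all $k$, where $\|\eta_k\|$ is the
total variation.
\item[(H2)] For each $k$, all zeros of $\Delta_k$ lie in $\CC_-$.
\end{itemize}
No uniformity in $k$ is required in (H2). We fix $\varepsilon\in(0,\frac12]$ with
$\kappa e^{\varepsilon\tau}<1$. Unless stated otherwise, $C$ and $c$ denote
positive constants that depend only on $M,\kappa,\tau,\varepsilon$.

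The \emph{fundamental solution} $r_k$ solves \eqref{eq:mode} with $u=0$,
$r_k(0)=1$ and $r_k(t)=0$ for $t<0$. We recall three standard facts \cite{HVL}.
The Laplace transform of $r_k$ is $1/\Delta_k$. Under (H2), $r_k$ decays
exponentially. The solution of \eqref{eq:mode} with zero initial data is
$z_k=b_k\,r_k*u$.

Zeros are always listed with multiplicity. Let $Z_k$ be the list of zeros of
$\Delta_k$ with real part greater than $-\varepsilon$, and put
\[
w_k:=1+|\re\lambda_k|-i\im\lambda_k,\qquad \rho_k:=\inf|\zeta+\bar\zeta'|.
\]
The infimum runs over pairs of different entries $\zeta,\zeta'$ of the list of all
zeros of $\Delta_k$. If there is no such pair, then $1/\rho_k=0$. Every right
half-plane contains only finitely many zeros of $\Delta_k$, so (H2) gives
$\rho_k>0$.

\subsection{The admissibility problem}

\begin{defn}
The control operator $B=(b_k)$ is \emph{infinite-time admissible} if there is a
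constant $K$ such that the componentwise solution of \eqref{eq:system} with zero
initial data satisfies
\[
\|z(t)\|_X^2+\|z_t\|^2_{L^2(-\tau,0;X)}\le K\|u\|^2
\qquad\text{for all }t>0,\ u\in L^2(0,\infty).
\]
\end{defn}

For the systems of \cite{PZ,KPZ}, the pair $(z(t),z_t)$ is the forced trajectory
of the delay semigroup on $X\times L^2(-\tau,0;X)$. The definition therefore
agrees with the one used there.

Define the forcing operator by
\[
\Phi_\infty u:=\big(b_k\varphi_k(u)\big)_k,\qquad
\varphi_k(u):=\int_0^\infty r_k(t)u(t)\,dt,
\]
and let $\|\Phi_\infty\|\in[0,\infty]$ be its norm from $L^2(0,\infty)$ to $l^2$.
We have $z(t)=\Phi_\infty\big(u(t-\cdot)\mathbf 1_{(0,t)}\big)$. By truncation
and Fatou's lemma, the best constant $K$ lies between $\|\Phi_\infty\|^2$ and
$(1+\tau)\|\Phi_\infty\|^2$. So $B$ is infinite-time admissible exactly when
$\|\Phi_\infty\|<\infty$.

If $b_k\neq0$, admissibility forces $r_k\in L^2$, that is,
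$1/\Delta_k\in H^2(\CC_+)$. Hence (H2) is necessary for every mode on which the
input acts.

For a function $\phi:[0,\infty)\to[1,\infty)$ put
\[
W_\phi:=\sup_{s\in\CC_+}\ \re s\sum_k\phi(1/\rho_k)\frac{|b_k|^2}{|\Delta_k(s)|^2},
\]
and write $W$ when $\phi\equiv1$. The \emph{resolvent condition} is $W<\infty$.
Testing on $u(t)=e^{-st}$ gives, as usual,
\begin{equation}\label{eq:necessary}
2W\le\|\Phi_\infty\|^2 .
\end{equation}

\subsection{Dyadic martingales}

Let $(f_n)_{n\ge0}$ be a martingale for the dyadic filtration $(\mathcal F_n)$ of
$[0,1)$, and put $d_n=f_n-f_{n-1}$. Then $|d_n|$ is
$\mathcal F_{n-1}$-measurable. The square variation is
\[
\VV(m,n):=\max_{m=n_0<\dots<n_p=n}\ \sum_{i=1}^p|f_{n_i}-f_{n_{i-1}}|^2,
\]
with $\VV(m,n)=0$ if $n\le m$. We quote two results.

\begin{thm}\label{thm:quoted}
\begin{itemize}
\item[(i)] There is an absolute constant $C_0$ such that every real dyadic
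martingale with $f_0=0$ satisfies
\[
\EE\max_{n\le N}|f_n|^{2q}\le(C_0q)^q\,\EE\Big(\sum_{n\le N}d_n^2\Big)^q
\qquad(q\ge2).
\]
\item[(ii)] If $f_n$ is the sum of the first $n$ Rademacher functions, then
$\EE\,\VV(0,N)\ge N\log\log N$ for all large $N$.
\end{itemize}
\end{thm}

Part (i) is the $L^p$ form of the Chang--Wilson--Wolff inequality \cite{CWW}; see
also \cite{Wa}. Part (ii) follows by Fatou's lemma from \cite[Theorem 1]{LL1},
which refines \cite{Q} and gives $\VV(0,N)\sim2N\log\log N$ almost surely.

\section{Diagonal systems with measure-valued delays}\label{sec:main}

\subsection{Analysis of a single component}

In this subsection we assume (H1) and (H2) and omit the index $k$. The first
proposition is a version of the classical residue expansion of $r$. Its constants
are uniform in $k$, and its remainder is suited to Carleson's theorem.

\begin{prop}\label{prop:mode}
\begin{itemize}
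\item[(i)] The list $Z$ has at most $C$ entries, all within distance $C$ of
$i\im\lambda$.
\item[(ii)] For $s\in\CC_+$ and every nonempty sublist $\zeta_1,\dots,\zeta_j$
of $Z$,
\[
|\Delta(s)|\le C|s+w|,\qquad|\Delta(s)|\le C\prod_{i=1}^j|s-\zeta_i|.
\]
\item[(iii)] There are a possibly empty sublist $\zeta_1,\dots,\zeta_d$ of $Z$,
containing all zeros with real part at least $-\varepsilon/2$, and numbers
$|\alpha_j|\le C$, such that
\[
\Big|\varphi(u)-\sum_{j=1}^d\alpha_j\,g[-\zeta_1,\dots,-\zeta_j]\Big|
\le C\,(\PP|g|)(w)\qquad(u\in L^2(0,\infty),\ g=\hat u).
\]
If $d=2$ and $\zeta_1\ne\zeta_2$, then
$|\alpha_2|=|\zeta_1-\zeta_2|/|\Delta'(\zeta_2)|$.
\end{itemize}
\end{prop}

\begin{proof}
\begin{itemize}
\item[1.] Let $\beta=\im\lambda$. Replace $\lambda$, $d\eta(\theta)$ and $u(t)$ by
$\re\lambda$, $e^{-i\beta\theta}d\eta(\theta)$ and $e^{i\beta t}u(t)$. This
replaces $\Delta(s)$ by $\Delta(s+i\beta)$ and $g(\xi)$ by $g(\xi-i\beta)$, and
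leaves $\varphi(u)$ unchanged. We may therefore assume that $\lambda$ is real, so
that $w=1+|\lambda|$. On $\CC_+$ we then have
$|\Delta(s)|\le|s|+2|\lambda|+M\le C|s+w|$.

\item[2.] Fix $\kappa_1\in(\kappa e^{\varepsilon\tau},1)$. Choose $x_0\ge1$ such
that $e^{\varepsilon\tau}(M+\kappa x)\le\kappa_1(x-\varepsilon)$ for $x\ge x_0$.
Suppose first that $\lambda\le-x_0$. Then
$|\hat\eta(s)|\le\kappa_1|s-\lambda|$ for $\re s\ge-\varepsilon$. Hence $Z$ is
empty, and
\[
\Big|\frac1{\Delta(iy)}-\frac1{iy-\lambda}\Big|\le\frac{C|\lambda|}{|iy-\lambda|^2}.
\]
By \eqref{eq:parseval}, $|\varphi(u)-g(-\lambda)|\le C(\PP|g|)(-\lambda)$.
Harnack's inequality gives $|\varphi(u)|\le C(\PP|g|)(w)$, which settles this case.

\item[3.] Now let $-x_0<\lambda\le M$. Then, for some $M_1\le C$, the function
$\Delta$ belongs to the family of entire functions
\[
s\mapsto s-\int_{[0,\tau]}e^{-s\theta}\,d\tilde\eta(\theta),\qquad
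\|\tilde\eta\|\le M_1 .
\]
By weak$^*$ compactness and Montel's theorem, this family is compact for locally
uniform convergence. Put $R_0=1+M_1e^{\varepsilon\tau}$. On the half-plane
$\re s\ge-\varepsilon$, every member differs from $s$ by at most $R_0-1$. Its
zeros there lie in $|s|\le R_0-1$, and its modulus there is at least $|s|/R_0$
when $|s|\ge R_0$.

Each member has no zero on some line $\re s=-\sigma$ with
$\varepsilon/2<\sigma<\varepsilon$. All sufficiently close members are uniformly
bounded below in modulus on that line. By Hurwitz's theorem they also have a
bounded number of zeros in $|s|\le R_0$. A finite covering gives (i), together
with a number $\sigma\in(\varepsilon/2,\varepsilon)$, depending on $\Delta$, such
that
\begin{equation}\label{eq:line}
|\Delta(s)|\ge c(1+|s|)\quad\text{if }\re s=-\sigma,\text{ or if }
\re s\ge-\sigma\text{ and }|s|\ge R_0 .
\end{equation}

\item[4.] For a sublist as in (ii), the quotient
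$\Delta(s)/\prod_{i\le j}(s-\zeta_i)$ is entire. For $|s|\ge R_0$ we have
$|s-\zeta_i|\ge|s|/R_0\ge1$. So the quotient is bounded by $C$ on the circle
$|s|=R_0$, and hence inside it. On the rest of $\CC_+$ it is bounded by $2R_0$,
since $|\Delta(s)|\le2|s|$ there. This completes (ii).

\item[5.] Let $\zeta_1,\dots,\zeta_d$ be the zeros with real part greater than
$-\sigma$, and put $p_j(s)=\prod_{i\le j}(s-\zeta_i)$. The sum of the principal
parts of $1/\Delta$ at these zeros can be written as $\sum_{j=1}^de_j/p_j$. Let
$\Gamma$ be the boundary of $\{|s|<R_0,\ \re s>-\sigma\}$. The integral
$\frac1{2\pi i}\int_\Gamma p_{j-1}/p_l$ equals $1$ for $l=j$ and $0$ otherwise.
Therefore
\[
e_j=\frac1{2\pi i}\int_\Gamma\frac{p_{j-1}(s)}{\Delta(s)}\,ds,
\]
and $|e_j|\le C$ by \eqref{eq:line}. Put $\alpha_j=(-1)^{j-1}e_j$. For $d=2$ and
$\zeta_1\ne\zeta_2$, the residue theorem gives the stated value of $|\alpha_2|$.

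\item[6.] The function $F(s)=1/\Delta(s)-1/(s+w)$ satisfies
$|F(s)|\le C/(1+|s|^2)$ on the set described in \eqref{eq:line}. Let $u$ have
compact support. Then $g(-s)$ is entire and is bounded for $\re s\le0$. We apply
\eqref{eq:parseval} and move the line of integration to get
\[
\varphi(u)=g(w)+\sum_{j=1}^d\alpha_j\,g[-\zeta_1,\dots,-\zeta_j]
+\frac1{2\pi i}\int_{\re s=-\sigma}F(s)g(-s)\,ds .
\]
The modulus of the last term is at most
\[
C\int_\RR\frac{(\PP|g|)(\sigma+iy)}{1+y^2}\,dy=C\pi\,(\PP|g|)(1+\sigma).
\]
Since $1\le w\le C$, Harnack's inequality gives (iii) for such $u$. The general
case follows by continuity in $L^2$.\qedhere
\end{itemize}
\end{proof}

The next result bounds $\rho$ from below without locating any zeros.

\begin{prop}\label{prop:rho}
\begin{itemize}
\item[(i)] If $|r(t)|\le K$ for all $t\ge0$, then $1/\rho\le CK$.
\item[(ii)] If $\eta=\gamma\delta_\tau$, then
$\tau\rho\ge\min\{1,\frac12|1-\tau\re\lambda|\}$.
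\end{itemize}
\end{prop}

\begin{proof}
Let $\zeta,\zeta'$ be a pair as in the definition of $\rho$, and put
$h=|\zeta+\bar\zeta'|$.
\begin{itemize}
\item[1.] In (i) we have $K\ge1$, so we may assume $h<\varepsilon$. Then both
zeros belong to $Z$. At $s=h+i\im\zeta$, Proposition~\ref{prop:mode}(ii) gives
$|\Delta(s)|\le Ch^2$. On the other hand, $1/|\Delta(s)|=|\hat r(s)|\le K/h$.
Hence $1/h\le CK$.

\item[2.] In (ii) we may assume $\tau h\le1$. Put $x=\tau(\zeta-\zeta')$, so that
$|x|\le\tau h$. If $x\neq0$, the identity $\zeta'-\lambda=e^x(\zeta-\lambda)$
gives $\tau(\lambda-\zeta)=x/(e^x-1)$. If $x=0$, then $\Delta'(\zeta)=0$ gives
$\tau(\lambda-\zeta)=1$. Since $|x/(e^x-1)-1|\le|x|$ for $0<|x|\le1$, in both
cases $|1-\tau\re\lambda|\le|x|+\tau|\re\zeta|\le2\tau h$.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of divided differences}

We now estimate the terms with $j\ge2$ in Proposition~\ref{prop:mode}(iii). The
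constants in the next two lemmas are absolute. For weighted sums of bounded
independent variables, the first lemma corresponds to \cite[Theorem 9]{LL2}. As
in \cite{LL1}, we separate typical increments from exceptional ones. Here time is
measured by the quadratic variation.

\begin{lem}\label{lem:variation}
Every complex dyadic martingale satisfies
\[
\EE\,\VV(0,N)\le C\log\log(N+e^e)\,\EE|f_N-f_0|^2\qquad(N\ge1).
\]
\end{lem}

\begin{proof}
\begin{itemize}
\item[1.] We may assume that $f$ is real and $f_0=0$. Put
$V_n=\sum_{i\le n}d_i^2$ and $V=V_N$, so that $\EE V=\EE f_N^2$. For
$\sigma\in2^{\mathbb Z}$ and an integer $0\le l<2N$, let $\chi_i$ be the indicator
of $\{(l-1)\sigma<V_{i-1},\ V_i\le(l+2)\sigma\}$. It is
$\mathcal F_{i-1}$-measurable. Define
\[
Y_{\sigma,l}=4\max_{n\le N}\Big|\sum_{i\le n}\chi_id_i\Big|^2,\qquad
Q_{\sigma,l}=\sum_{i\le N}\chi_id_i^2 .
\]
At any point, for fixed $\sigma$ and $i$, we have $\chi_i=1$ for at most three
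values of $l$. Thus
\begin{equation}\label{eq:Q}
Q_{\sigma,l}\le\min(3\sigma,V),\qquad\sum_lQ_{\sigma,l}\le\min(3V,6N\sigma).
\end{equation}

\item[2.] Fix a point of $[0,1)$ and a partition $0=n_0<\dots<n_p=N$. For a step
$(m,n)$ of the partition put $v=V_n-V_m$. If $v\le V/N$, then
$|f_n-f_m|^2\le(n-m)V/N$ by the Cauchy--Schwarz inequality. These steps
contribute at most $V$ in total.

For any other step choose $\sigma\in2^{\mathbb Z}$ with $\sigma<v\le2\sigma$, and
put $l=\lceil V_m/\sigma\rceil$. Then
\[
(l-1)\sigma<V_m\le l\sigma<V_n\le(l+2)\sigma,\qquad l<V/\sigma<2N .
\]
Hence $\chi_i=1$ for $m<i\le n$, and $|f_n-f_m|^2\le Y_{\sigma,l}$. Different
steps give different pairs $(\sigma,l)$, because the intervals $[V_m,V_n)$ are
disjoint. For $K>0$ and $q\ge2$ we have $Y\le K\sigma+Y^q(K\sigma)^{1-q}$. The
numbers $\sigma$ attached to the steps add up to at most $V$. Therefore
\[
\VV(0,N)\le(1+K)V+\sum_{\sigma,l}Y_{\sigma,l}^q\,(K\sigma)^{1-q}.
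\]

\item[3.] Theorem~\ref{thm:quoted}(i) gives
$\EE Y_{\sigma,l}^q\le(4C_0q)^q\,\EE Q_{\sigma,l}^q$. By \eqref{eq:Q}, the
expectation of the last sum is at most
\[
K\Big(\frac{12C_0q}{K}\Big)^q\,
\EE\sum_\sigma\frac{\min(3\sigma,V)\min(3V,6N\sigma)}{9\sigma}.
\]
Each term of the inner sum is at most $V$, and the terms decay geometrically
outside the range $V/N\le\sigma\le V$. So the inner sum is at most $CV\log(2N)$.
The choice $q=2\log\log(N+e^e)$ and $K=12eC_0q$ finishes the proof.\qedhere
\end{itemize}
\end{proof}

For a dyadic interval $I\subset\RR$ with centre $y_I$, and for $g\in H^2(\CC_+)$,
put
\[
\xi_I:=|I|+iy_I,\qquad g_I:=\frac1{|I|}\int_Ig(iy)\,dy .
\]
We pass from the averages $g_I$ to the values $g(\xi_I)$ by a square function
estimate. This is a familiar device for variation inequalities; compare \cite{JW}.

\begin{lem}\label{lem:tree}
For each $g\in H^2(\CC_+)$ there are numbers $\omega_I\ge|g_I-g(\xi_I)|^2$,
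indexed by the dyadic intervals with $|I|\le1$, such that
$\sum_I|I|\omega_I\le C\|g\|^2$ and
\[
|g(\xi_J)-g(\xi_L)|^2\le C\,\ell(1/|L|)\sum_{J\subseteq I\subseteq L}\omega_I
\qquad(J\subseteq L,\ |L|\le1).
\]
\end{lem}

\begin{proof}
\begin{itemize}
\item[1.] Let $g=\hat u$ and $\psi(t)=2t^{-1}\sin(t/2)-e^{-t}$. Then
$|\psi(t)|\le C\min(t,1/t)$, and for $|I|=h$,
\[
g_I-g(\xi_I)=\int_0^\infty u(t)\psi(ht)e^{-iy_It}\,dt .
\]
Put $t_m=t+2\pi m/h$. Parseval's identity on $(0,2\pi/h)$ gives
\[
\sum_{|I|=h}h\,|g_I-g(\xi_I)|^2
=2\pi\int_0^{2\pi/h}\Big|\sum_{m\ge0}(-1)^mu(t_m)\psi(ht_m)\Big|^2dt .
\]
Since $\sum_m|\psi(ht_m)|^{3/2}\le C$, the Cauchy--Schwarz inequality bounds this
by $C\int_0^\infty|u(t)|^2|\psi(ht)|^{1/2}dt$. Summing over dyadic $h$ yields
$\sum_I|I|\,|g_I-g(\xi_I)|^2\le C\|g\|^2$.

\item[2.] Fix a dyadic interval of length $1$. On it, let $f(y)=g(iy)$ and let
$(f_n)$ be the dyadic martingale of $f$. Put $N_0=0$ and $N_j=2^{2^{2^j}}$ for
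$j\ge1$, and define
\[
U_n=\sum_{j\ge1}2^{-j}\Big(\VV\big(N_{j-1},\min(n,N_j)\big)
+\max_{N_j\le i\le n}|f_i-f_{N_j}|^2\Big),
\]
where an empty maximum is $0$. Each term is $\mathcal F_n$-measurable and
nondecreasing in $n$, and $U_0=0$. Lemma~\ref{lem:variation}, applied to the
martingale $f_n-f_{\min(n,N_{j-1})}$, gives
\[
\EE\,\VV(N_{j-1},N_j)\le C2^j\,\EE|f_{N_j}-f_{N_{j-1}}|^2.
\]
By orthogonality of martingale increments and Doob's inequality,
$\sup_n\EE U_n\le C\,\EE|f|^2$.

\item[3.] Let $m<n$. Choose $j$ with $N_{j-1}\le m<N_j$, and put
$n'=\min(n,N_j)$. Then
$|f_{n'}-f_m|^2\le\VV(N_{j-1},n')-\VV(N_{j-1},m)$. Moreover, $|f_n-f_{n'}|^2$ is
at most the $j$-th maximum in $U_n$, and the $j$-th maximum in $U_m$ is $0$.
Since $m\ge N_{j-1}$, we have $2^j\le C\ell(2^m)$. Thus
\[
|f_n-f_m|^2\le2^{j+1}(U_n-U_m)\le C\,\ell(2^m)(U_n-U_m).
\]
For $|I|=2^{-n}$, let $\omega_I$ be $|g_I-g(\xi_I)|^2$ plus the value of
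$U_n-U_{n-1}$ on $I$, where $U_{-1}=0$. Steps 1 and 2, summed over all unit
intervals, bound $\sum_I|I|\omega_I$. The last display and the triangle inequality
give the remaining assertion.\qedhere
\end{itemize}
\end{proof}

The following theorem is the central estimate. The measure $\nu$ in it does not
depend on the nodes, and so it can be used for all modes at once.

\begin{thm}\label{thm:divided}
Let $R_1>0$ and $g\in H^2(\CC_+)$. There is a positive measure $\nu$ on $\CC_+$
with $\nu(\CC_+)\le C\|g\|^2$ and the following property. Let $d\ge2$ and
$a_1,\dots,a_d\in\CC_+$, and put
\[
R=\max_{i,j}|a_i+\bar a_j|,\qquad\rho=\min_{i\ne j}|a_i+\bar a_j| .
\]
If $R\le R_1$, then
\begin{equation}\label{eq:divided}
|g[a_1,\dots,a_d]|^2\le C_d\,\ell(1/\rho)
\int_{\CC_+}\frac{\re\xi}{\prod_{j=1}^d|\xi+\bar a_j|^2}\,d\nu(\xi).
\end{equation}
Here $C$ depends only on $R_1$, and $C_d$ only on $R_1$ and $d$.
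\end{thm}

\begin{proof}
\begin{itemize}
\item[1.] By dilation we may assume $R_1=1$. With $dS$ denoting area measure, set
\[
d\nu=\re\xi\,|g'(\xi)|^2\,dS(\xi)+\sum_{|I|\le1}|I|\,\omega_I\,\delta_{\xi_I}.
\]
The first part has mass $\frac\pi2\|g\|^2$ by Plancherel's theorem, and the second
is controlled by Lemma~\ref{lem:tree}. For $a\in\CC_+$ and $x>0$ let
$T(a,x)=\{\xi:\re\xi\ge x/2,\ |\xi+\bar a|\le11x\}$. The area form of Cauchy's
estimate for $g'$, on a disc of radius $x/2$, gives
\begin{equation}\label{eq:local}
|g^{(n)}(\xi)|^2\le C_n\,x^{-2n-1}\nu\big(T(a,x)\big)
\quad\text{if }n\ge1,\ \re\xi\ge x,\ |\xi+\bar a|\le10x .
\end{equation}
We prove \eqref{eq:divided} by induction on $d$, with the integral restricted to
\[
\Omega=\{\xi\in\CC_+:|\xi+\bar a_j|\le6dR\text{ for all }j\}.
\]
Put $D=\max_{i,j}|a_i-a_j|$, so that $D\le R$.

\item[2.] Suppose that $D<R/8$, with any $d\ge2$. For each $j$ we have
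$R\le2\re a_j+2D$, so $\re a_j\ge x:=3R/8$. Applying \eqref{eq:local} on the
convex hull of the nodes, we get
\[
|g[a_1,\dots,a_d]|^2\le C_dR^{1-2d}\,\nu\big(T(a_1,x)\big).
\]
On $T(a_1,x)$ we have $\re\xi\ge3R/16$ and $|\xi+\bar a_j|\le5R$ for all $j$.
This proves the claim in this case.

\item[3.] Suppose that $D\ge R/8$ and $d=2$. Write $a,a'$ for the nodes, and put
\[
\mathcal I(a)=\int_{|\xi+\bar a|\le11R}\frac{\re\xi}{|\xi+\bar a|^2}\,d\nu(\xi).
\]
Then $\nu(T(a,x))\le Cx\,\mathcal I(a)$ for $0<x\le R$. Choose dyadic intervals
$J\subseteq L$ containing $\im a$, with $\frac12\re a<|J|\le\re a$ and
$R/2<|L|\le R$. Choose $J'\subseteq L'$ for $a'$ in the same way, so that
$|L'|=|L|$.

If $J\subseteq I\subseteq L$, then $|\xi_I+\bar a|\le4|I|$. The atoms of $\nu$
therefore give $\sum_{J\subseteq I\subseteq L}\omega_I\le16\,\mathcal I(a)$.
Since $1/|L|\le2/\rho$, Lemma~\ref{lem:tree} yields
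\[
|g(\xi_J)-g(\xi_L)|^2\le C\,\ell(1/\rho)\,\mathcal I(a).
\]
Next we integrate $g'$ along the segments $[a,\xi_J]$ and $[\xi_L,\xi_{L'}]$,
whose lengths are at most $2|J|$ and $3|L|$. On them \eqref{eq:local} applies with
$x=|J|$ and $x=|L|$ respectively. Hence
\[
|g(a)-g(\xi_J)|^2+|g(\xi_L)-g(\xi_{L'})|^2\le C\,\mathcal I(a).
\]
Together with the corresponding estimates for $a'$, this gives
\[
|g(a)-g(a')|^2\le C\,\ell(1/\rho)\big(\mathcal I(a)+\mathcal I(a')\big).
\]
On the domains of both integrals, $|\xi+\bar a|$ and $|\xi+\bar a'|$ are at most
$12R\le96D$. Dividing by $D^2$ proves the claim.

\item[4.] Suppose that $D\ge R/8$ and $d\ge3$. Order the nodes so that
$|a_d-a_1|=D$, and use \eqref{eq:recursion}. Deleting a node neither increases $R$
nor decreases $\rho$. If $\xi$ lies in the region associated with
$a_2,\dots,a_d$, then
\[
|\xi+\bar a_1|\le6(d-1)R+D\le6dR\le48dD.
\]
So $\xi\in\Omega$ and $D^{-2}\le(48d)^2|\xi+\bar a_1|^{-2}$. By the induction
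hypothesis, $D^{-2}|g[a_2,\dots,a_d]|^2$ satisfies the required bound. The same
argument applies to $D^{-2}|g[a_1,\dots,a_{d-1}]|^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of the whole system}

We restore the index $k$ and introduce the measure
\[
\mu:=\sum_k|b_k|^2\Big(\delta_{w_k}+\sum_{\zeta\in Z_k}\delta_{-\zeta}\Big).
\]
The main result is the following.

\begin{thm}\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}, and let
$\ell(x)=\log\log\log(x+e^{e^e})$. Then
\[
2W\le\|\Phi_\infty\|^2\le C\,W_\ell ,
\]
where $C$ can be chosen to depend only on $M$, $\kappa$ and $\tau$. In particular,
$B$ is infinite-time admissible if \eqref{eq:intro} holds.
\end{thm}

\begin{proof}
The first inequality is \eqref{eq:necessary}. For the second, choose $\varepsilon$
in terms of $\kappa$ and $\tau$. Let $u\in L^2(0,\infty)$ and $g=\hat u$.
\begin{itemize}
\item[1.] By Proposition~\ref{prop:mode}(i) and (ii),
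$\int\re s\,|s+\xi|^{-2}d\mu(\xi)\le CW$ for all $s\in\CC_+$. So
Theorem~\ref{thm:carleson} gives
\begin{equation}\label{eq:firstorder}
\sum_k|b_k|^2\Big((\PP|g|)(w_k)^2+\sum_{\zeta\in Z_k}|g(-\zeta)|^2\Big)
\le\int(\PP|g|)^2\,d\mu\le CW\|u\|^2 .
\end{equation}
This controls the remainder and the term $j=1$ in
Proposition~\ref{prop:mode}(iii).

\item[2.] By Proposition~\ref{prop:mode}(i), the lengths of the lists $Z_k$ are
bounded, and there is a constant $R_1$ with $|\zeta+\bar\zeta'|\le R_1$ for all
$\zeta,\zeta'\in Z_k$ and all $k$. Let $\nu$ be the measure given by
Theorem~\ref{thm:divided} for $g$ and $R_1$. For a sublist
$\zeta_1,\dots,\zeta_j$ of $Z_k$ with $j\ge2$, Proposition~\ref{prop:mode}(ii)
gives $|\Delta_k(\bar\xi)|\le C\prod_{i\le j}|\xi-\bar\zeta_i|$. Hence
\[
|g[-\zeta_1,\dots,-\zeta_j]|^2\le C\,\ell(1/\rho_k)
\int\frac{\re\xi}{|\Delta_k(\bar\xi)|^2}\,d\nu(\xi).
\]

\item[3.] Substituting both estimates into Proposition~\ref{prop:mode}(iii) and
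using Tonelli's theorem, we obtain
\[
\|\Phi_\infty u\|^2\le CW\|u\|^2
+C\int\re\xi\sum_k\frac{\ell(1/\rho_k)|b_k|^2}{|\Delta_k(\bar\xi)|^2}\,d\nu(\xi).
\]
The integrand is at most $W_\ell$. Since $\nu(\CC_+)\le C\|u\|^2$ and
$W\le W_\ell$, the proof is complete.\qedhere
\end{itemize}
\end{proof}

\begin{cor}\label{cor:iff}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{itemize}
\item[(i)] If $\inf_k\rho_k>0$, the following are equivalent: $B$ is
infinite-time admissible; $W<\infty$; $\mu$ is a Carleson measure.
\item[(ii)] If $|r_k(t)|\le K$ for all $k$ and $t$, then \textup{(i)} applies and
$\|\Phi_\infty\|^2\le C\,\ell(K)\,W$.
\item[(iii)] If $\eta_k=\gamma_k\delta_\tau$ and $\re\lambda_k<1/\tau$ for all
$k$, then
\[
\|\Phi_\infty\|^2\le C\sup_{s\in\CC_+}\ \re s\sum_k
\ell\Big(\frac1{1-\tau\re\lambda_k}\Big)
\frac{|b_k|^2}{|s-\lambda_k-\gamma_ke^{-s\tau}|^2}.
\]
If moreover $\sup_k\re\lambda_k<1/\tau$, then \textup{(i)} applies.
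\end{itemize}
\end{cor}

\begin{proof}
Let $\rho_*=\inf_k\rho_k>0$. The first two conditions in (i) are equivalent by
Theorem~\ref{thm:main}, and they imply the third by step 1 of its proof.

Conversely, let $\mu$ be a Carleson measure. Apply Proposition~\ref{prop:mode}
with $\min(\varepsilon,\rho_*/4)$ in place of $\varepsilon$. The zeros that then
occur belong to $Z_k$, and any two of them satisfy
$|\zeta-\zeta'|\ge|\zeta+\bar\zeta'|-2|\re\zeta'|\ge\rho_*/2$. By
\eqref{eq:recursion},
\[
|\varphi_k(u)|\le C'\Big((\PP|g|)(w_k)+\sum_{\zeta\in Z_k}|g(-\zeta)|\Big)
\]
with $C'$ independent of $k$ and $u$. Theorem~\ref{thm:carleson} now gives
admissibility.

Parts (ii) and (iii) follow from Theorem~\ref{thm:main} and
Proposition~\ref{prop:rho}.
\end{proof}

\subsection{Optimality of the weight}

The functions $1/(s+\xi)$ used in the resolvent test have controlled total
variation along a chain of points $\xi_I$. A general function in $H^2(\CC_+)$ can
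have large square variation along such chains. We place pairs of characteristic
roots where this square variation is attained.

\begin{thm}\label{thm:sharp}
Let $\tau>0$, and let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing with
$\liminf_{x\to\infty}\phi(x)/\ell(x)=0$. There is a system \eqref{eq:mode}
satisfying \textup{(H1)} and \textup{(H2)}, with $\eta_k=\gamma_k\delta_\tau$,
bounded sequences $(\lambda_k)$ and $(\gamma_k)$, $\re\lambda_k<1/\tau$ and
$(b_k)\in l^2$, such that $W_\phi<\infty$ but $B$ is not infinite-time admissible.
The supremum defining $W_\phi$ remains finite if $1/\rho_k$ is replaced by
$1/(1-\tau\re\lambda_k)$.
\end{thm}

\begin{proof}
For each large $N$ we construct a system with finitely many modes such that
\begin{equation}\label{eq:block}
W+\sum_k|b_k|^2\le C,\qquad\|\Phi_\infty\|^2\ge c\log\log N,\qquad
\frac1{\rho_k}+\frac1{1-\tau\re\lambda_k}\le C_12^N .
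\end{equation}
All constants are independent of $N$. A change of time scale alters only the
constants, so in steps 1--4 we take $\tau=1$.
\begin{itemize}
\item[1.] Consider $\Delta_*(s)=s-1+e^{-s}=s\big(1-\int_0^1e^{-s\theta}d\theta\big)$.
It has a double zero at $0$ and no other zero with $\re s\ge0$. Choose
$\varepsilon\in(0,\frac12]$ so that it has no other zero with
$\re s\ge-\varepsilon$. For distinct $a,a'\in\CC_+$ near $0$, put
\[
\gamma=\frac{a'-a}{e^a-e^{a'}},\qquad
\lambda=-a-\gamma e^a=1-\frac{a+a'}2+O(|a-a'|^2).
\]
Then $\Delta(s)=s-\lambda-\gamma e^{-s}$ vanishes at $-a$ and $-a'$. As
$a,a'\to0$ we have $(\lambda,\gamma)\to(1,-1)$, so $\Delta\to\Delta_*$ uniformly
on $\re s\ge-\varepsilon$.

Let $h\le\varepsilon/8$ be a sufficiently small power of $2$, and let
$|a|,|a'|\le2h$. Then $|\lambda|,|\gamma|\le2$, and $|\Delta(s)|\ge c(1+|s|)$
whenever $\re s\ge-\varepsilon$ and $|s|\ge\varepsilon/2$. By Rouch\'e's theorem,
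$-a$ and $-a'$ are simple zeros and are the only zeros with
$\re s\ge-\varepsilon$. The maximum principle, applied to
$(s+a)(s+a')/\Delta(s)$ on $|s|\le\varepsilon/2$, now gives
\begin{equation}\label{eq:lowerDelta}
\frac1{|\Delta(s)|}\le\frac C{|s+a||s+a'|}+\frac C{1+|s|}\qquad(s\in\CC_+).
\end{equation}
On the segment $[-a,-a']$, the function $\Delta'$ has mean zero and $\Delta''$ is
bounded. Hence $|\Delta'|\le C|a-a'|$ there. So
Proposition~\ref{prop:mode}(iii) holds with $d=2$ and $|\alpha_2|\ge c$, and
\begin{equation}\label{eq:reverse}
|g[a,a']|\le C\big(|\varphi(u)|+|g(a)|+|g(a')|+(\PP|g|)(w)\big).
\end{equation}

\item[2.] Let $f_n$ be the sum of the first $n$ Rademacher functions, rescaled to
$I_0=[0,h)$. On each dyadic interval $H\subset I_0$ of length $2^{-N}h$, the
functions $f_0,\dots,f_N$ are constant. Choose a partition that attains
$\VV(0,N)$ on $H$. It corresponds to a chain of dyadic intervals
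\[
I_0=L_0\supsetneq L_1\supsetneq\dots\supsetneq L_p=H ,
\]
which depends on $H$. For each pair $k=(H,i)$ with $1\le i\le p$, take the mode
from step 1 with
\[
a_k=\xi_{L_i},\qquad a_k'=\xi_{L_{i-1}},\qquad b_k=|H|^{1/2}|a_k-a_k'| .
\]
Since $|a_k-a'_k|\le2|L_{i-1}|$, we have $\sum_k|b_k|^2\le C$. For small $h$, the
expansion of $\lambda$ gives $1-\re\lambda_k\ge|L_{i-1}|/4>0$. Together with
Proposition~\ref{prop:rho}(ii), this proves the last inequality in
\eqref{eq:block}.

\item[3.] Let $s\in\CC_+$ and $y\in H$. If $H\subseteq I$, then
$|s+\xi_I|\ge|I|$ and $|\xi_I-iy|\le2|I|$, so $|s+\xi_I|\ge c(|s+iy|+|I|)$. We
bound the $l^2$ norm by the $l^1$ norm and refine the chain to include all dyadic
intervals between $H$ and $I_0$. This gives
\[
\Big(\sum_{i=1}^p\Big|\frac1{s+\xi_{L_i}}-\frac1{s+\xi_{L_{i-1}}}\Big|^2\Big)^{1/2}
\le C\sum_{H\subseteq I\subseteq I_0}\frac{|I|}{(|s+iy|+|I|)^2}
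\le\frac C{|s+iy|}.
\]
Square this, integrate over $y\in H$ and sum over $H$. The result is
\[
\sum_k\frac{|b_k|^2}{|s+a_k|^2|s+a_k'|^2}\le C\int_\RR\frac{dy}{|s+iy|^2}
=\frac{C\pi}{\re s}.
\]
By \eqref{eq:lowerDelta} and the bound on $\sum_k|b_k|^2$, we get $W\le C$.

\item[4.] Extend $f_N$ by zero to $\RR$. Splitting its Fourier transform at the
origin, we can write $f_N(y)=2\re g(iy)$ with $g=\hat u$ and $\|u\|^2\le N$. For
$I\subseteq I_0$ with $|I|=2^{-n}h$ and $n\le N$, the value of $f_n$ on $I$ is
$2\re g_I$. By Theorem~\ref{thm:quoted}(ii) and Lemma~\ref{lem:tree},
\begin{align*}
hN\log\log N&\le4\sum_H|H|\sum_{i=1}^p|g_{L_i}-g_{L_{i-1}}|^2\\
&\le C\sum_k|b_k|^2|g[a_k,a_k']|^2+C\sum_{I\subseteq I_0}|I|\,|g_I-g(\xi_I)|^2\\
&\le C\sum_k|b_k|^2|g[a_k,a_k']|^2+CN .
\end{align*}
By \eqref{eq:reverse}, \eqref{eq:firstorder} and $W\le C$, the last line is at
most $CN(\|\Phi_\infty\|^2+1)$. This completes the proof of \eqref{eq:block} for
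large $N$.

\item[5.] For large $x$, let $N$ be the greatest integer with $C_12^N\le x$. Then
$\phi(C_12^N)\le\phi(x)$ and $\ell(x)\le C\log\log N$. So there are large integers
$n_j$, $j\ge1$, with
\[
\phi_j:=\phi(C_12^{n_j})\le4^{-j}\log\log n_j .
\]
In the system constructed for $N=n_j$, multiply every $|b_k|^2$ by
$2^{-j}/\phi_j$. Take the direct sum of these systems over $j$. By
\eqref{eq:block}, both weighted suprema in the statement, and also
$\sum_k|b_k|^2$, are at most $C\sum_j2^{-j}$. On the other hand,
$\|\Phi_\infty\|^2\ge c\,2^j$ for every $j$.\qedhere
\end{itemize}
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A purely delayed generator}

The system of \cite{PZ} has $\Delta_k(s)=s-\gamma_ke^{-s\tau}$, where
$\gamma_k\in\CC_-$ are the eigenvalues of the delayed operator. Write
$\gamma_k=|\gamma_k|e^{i\theta_k}$ with $\pi/2<\theta_k<3\pi/2$, and put
\[
v_k^+=|\gamma_k|\Big(\theta_k-\frac\pi2-\tau|\gamma_k|-i\Big),\qquad
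v_k^-=|\gamma_k|\Big(\frac{3\pi}2-\theta_k-\tau|\gamma_k|+i\Big).
\]
The hypothesis $\gamma_k\in\Lambda_\tau$ of \cite{PZ} says that both points lie in
$\CC_+$. It implies $\tau|\gamma_k|<\pi/2$, and it is shown in \cite{PZ} that it
implies (H2).

\begin{cor}
Let $\gamma_k\in\Lambda_\tau$ for all $k$. Then $B$ is infinite-time admissible
for $\dot z_k(t)=\gamma_kz_k(t-\tau)+b_ku(t)$ if and only if
$\sum_k|b_k|^2(\delta_{v_k^+}+\delta_{v_k^-})$ is a Carleson measure.
\end{cor}

\begin{proof}
We omit $k$. The function $\Delta$ is Lipschitz on $\re s\ge-\varepsilon$ with
constant $C$, and
\[
|\Delta(\pm i|\gamma|)|=2|\gamma|\sin\frac{\re v^\pm}{2|\gamma|}
\in\Big[\frac2\pi\re v^\pm,\ \re v^\pm\Big].
\]
Hence $|\Delta(s)|\le C|s+v^\pm|$ on $\CC_+$. Necessity now follows from
\eqref{eq:necessary} and Theorem~\ref{thm:carleson}.

Conversely, let $\zeta=-x\pm iy\in Z$ with $y\ge0$. From
$|\zeta|=|\gamma|e^{\tau x}$ we get $\big|\zeta\mp i|\gamma|\big|\le Cx$. The
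Lipschitz bound then gives $\re v^\pm\le Cx$, and so $|\zeta+v^\pm|\le Cx$.
Therefore $|s+v^\pm|\le C|s-\zeta|$ on $\CC_+$, for the sign chosen. Also
$|s+v^+|\le C|s+w|$, since $w=1$. By Theorem~\ref{thm:carleson}, $\mu$ is a
Carleson measure. Parts (i) and (iii) of Corollary~\ref{cor:iff} give
admissibility.
\end{proof}

For the reciprocal heat system of \cite{PZ} we have $\tau=1$ and
$\gamma_k=-k^{-2}$. Both $|v_k^\pm|$ and $\re v_k^\pm$ are comparable to $k^{-2}$,
so the criterion becomes $\sum_{k\ge n}|b_k|^2=O(n^{-2})$. The estimate
$\|r_k\|^2\ge2s/|\Delta_k(s)|^2$ at $s=k^{-2}$ gives $\|r_k\|^2\ge k^2/2$. Thus
$b_k=k^{-3/2}$ is admissible, although \eqref{eq:HS} diverges and neither
\cite{PZ} nor \cite{KPZ} applies.

\subsection{Heat conduction with memory in the diffusion term}

Let $\lambda_k=-k^2$ and $\eta_k=-k^2\eta$, where $\eta$ is any measure on
$[0,\tau]$ with $\|\eta\|<1$. These are the modes of a Dirichlet heat equation on
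$(0,\pi)$ in which the delayed term also contains the Laplacian. If
$\|\eta\|e^{\varepsilon\tau}<1-\varepsilon$, then no $\Delta_k$ vanishes on
$\re s\ge-\varepsilon$. So (H1) and (H2) hold, $\inf_k\rho_k>0$, and
$\mu=\sum_k|b_k|^2\delta_{1+k^2}$. By Corollary~\ref{cor:iff}, $B$ is
infinite-time admissible exactly when $\sum_{k\le n}|b_k|^2=O(n^2)$.

\subsection{Double roots approaching the imaginary axis}

Let $\tau=1$, $a_k=2^{-k}$, $\lambda_k=1-a_k$ and $\eta_k=-e^{-a_k}\delta_1$. Then
$\Delta_k(s)=\Delta_*(s+a_k)$, with $\Delta_*$ as in the proof of
Theorem~\ref{thm:sharp}, and $\rho_k=2a_k\to0$. On $\CC_+$, the modulus
$|\Delta_*(s)|$ is comparable to $|s|^2/(1+|s|)$. For $|b_k|^2=a_k^3/\ell(2^k)$
we obtain
\[
W_\ell\le C\sup_{x>0}\sum_k\Big(\frac{xa_k^3}{(x+a_k)^4}
+\frac{xa_k^3}{(x+a_k)^2}\Big)<\infty,
\]
so $B$ is admissible by Theorem~\ref{thm:main}. Here
$\|r_k\|^2\ge2a_k/|\Delta_k(a_k)|^2\ge ca_k^{-3}$, so \eqref{eq:HS} again
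diverges.

\section{Conclusions}\label{sec:concl}

Under (H1) and (H2), the resolvent condition can fail to imply admissibility only
if, along a sequence of modes, two roots of the same mode approach each other and
the imaginary axis. Theorems~\ref{thm:main} and~\ref{thm:sharp} show that the
worst possible loss is a triple logarithm of $1/\rho_k$. One logarithm counts
dyadic scales, and the other two come from the square variation of a martingale.

When $\inf_k\rho_k=0$, we do not obtain a characterisation for each individual
system. The optimality proved here concerns the weight, taken over the whole class.
In this regime we also do not claim that \eqref{eq:intro} follows from the
finiteness of \eqref{eq:HS}. The two conditions can be combined, however. Since
$\|\Phi_\infty u\|^2$ is a sum over the modes, it suffices to verify one of them on
a set of indices and the other on its complement.

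\end{document}
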